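\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\fP}{\mathfrak P}
\newcommand{\sD}{\mathsf D}
\newcommand{\AW}{\mathcal{AW}_2}
\newcommand{\Dreg}{D_{\mathrm{reg}}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Well-Posedness for Semimartingale Optimal Transport
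with Partial Marginal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chassagneux, Cr\'epey, Loeper and Ruelland showed that calibration to finitely
many option prices by semimartingale optimal transport is well posed: strong
duality holds, and the optimal law is unique and depends continuously on the
prices in the adapted Wasserstein distance. We give shorter proofs under the
same or weaker hypotheses. Strong duality is obtained by mollifying the value
function of a control problem with Lipschitz data, without the dual of $C_b$,
the superposition principle or a mimicking theorem. Uniqueness and stability
come from one inequality: at a fixed multiplier, the duality gap of any law
bounds the squared distance from its characteristics to the optimal feedback.
Multipliers at nearby prices are never compared. The non-degeneracy
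assumptions can therefore be dropped, and continuity holds on the relative
interior of the admissible prices. When non-degeneracy is imposed, the same
inequality shows that the multipliers are locally Lipschitz in the prices.
\end{abstract}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Finitely many option quotes are compatible with many models. Semimartingale
optimal transport chooses one of them by solving
\[
 \cV(\pi)=\inf\{J(\bP):\Pi(\bP)=\pi\},\qquad
 J(\bP)=\E^{\bP}\int_0^T F(t,X_t,\xi^{\bP}_t)\,dt .
\]
Here $\bP$ is the law of a continuous semimartingale with a given initial
distribution, $\xi^\bP$ is the pair formed by its drift and covariance,
$\Pi(\bP)$ is its vector of option prices, and $F$ is convex in its last
argument. One wants the minimizer to exist, to be unique, and to move little
when the quotes $\pi$ move little.

Chassagneux, Cr\'epey, Loeper and Ruelland~\cite{CCLR} answer these questions
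in two principal theorems. The first, \cite[Theorem~2.1]{CCLR}, says that
$\cV(\pi)$ is attained when finite and equals a dual value defined through
classical supersolutions of Hamilton--Jacobi--Bellman (HJB) equations. The
second, \cite[Theorem~3.2]{CCLR}, says that under regularity and
non-degeneracy assumptions the optimal law is continuous in $\pi$, for the
adapted Wasserstein distance $\AW$, on the interior of
$\fP=\{\cV<\infty\}$. We prove both, as Theorems~\ref{thm:duality}
and~\ref{thm:stability}. We also recover their results on the Lagrange
multipliers (Proposition~\ref{prop:gap} and Theorem~\ref{thm:multipliers}).

\medskip

In~\cite{CCLR}, duality is proved by applying the Fenchel--Rockafellar
theorem in spaces of bounded continuous functions. The resulting functionals
must then be shown to be measures, assembled into a continuous flow, and
matched with the primal cost. The mimicking theorem~\cite{BS} and the
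superposition principle~\cite{Trevisan} connect flows with laws on path space.
We construct the dual potentials directly instead. After replacing $F$ by a
bounded Lipschitz minorant, we have a control problem whose dynamics commute
with translations. Its mollified value function is a classical supersolution
up to a small error. One compactness lemma removes the approximation, and also
shows that $\cV$ is convex, closed and attained. The only duality theorem we
need is $\cV^{**}=\cV$ in finite dimension.

The stability proof in~\cite{CCLR} follows the chain from prices to
multipliers, from multipliers to feedback coefficients, and from coefficients
to laws. Its first link rests on the differentiability and strong convexity
theorems of a separate paper~\cite{CCLRpde}. We bypass this chain. Fix one
optimal multiplier $\lambda$ at the limiting price $\pi$, with feedback
$\xi^\lambda$. It\^o's formula and Fenchel's inequality with a quadratic
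remainder give, for every law $\bP$ of finite cost,
\begin{equation}\label{eq:intro}
 \frac1{2L}\,\E^\bP\int_0^T|\xi^\bP_t-\xi^\lambda(t,X_t)|^2\,dt
 \le J(\bP)-\cV(\pi)-\lambda\cdot(\Pi(\bP)-\pi),
\end{equation}
where $L$ bounds the Hessian of the Hamiltonian. For the optimizers at prices
$\pi_n\to\pi$, the right side tends to zero because a convex function is
continuous on the relative interior of its domain. A synchronous coupling
converts this into $\AW$ convergence. Applied to a constant sequence, the same
argument gives uniqueness. It needs no non-degeneracy, no linear independence
of the payoffs, and no strong solutions of stochastic differential equations.
It also applies to approximate optimizers with path-dependent characteristics.

No result of~\cite{CCLR} is used in our proofs, nor are the differentiability
and convexity theorems of~\cite{CCLRpde}. The duality theorem uses no PDE
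theory. The stability results use Krylov's solvability theory for HJB
equations and classical interior estimates, stated in
Section~\ref{sec:coupling} and Appendix~\ref{app}.

\medskip

Several ingredients have a history. Deducing duality from convexity and lower
semicontinuity of the value is the method of Mikami and Thieullen~\cite{MT}
and Tan and Touzi~\cite{TT}, extended by Liu and Neufeld~\cite{LN} and by Hou
and Liu~\cite{HL}. The duality theorems of~\cite{TT,HL} take a cost that is
finite on a fixed control set and express the dual through a control value
function. Here the domain of the cost may depend on $(t,x)$, and the
potentials must be classical. The Fenchel--Rockafellar approach
of~\cite{CCLR} follows~\cite{HT,GLW}. Fleming and Vermes~\cite{FV} described
value functions as envelopes of smooth solutions of the HJB inequality.
Producing such solutions by convolution is a device we take from
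Krylov~\cite{Kry00}; mollification also appears in~\cite{MT,TT}. Our
compactness lemma is a form of the relaxed-control method~\cite{ENJ}.

On the stability side, the route through multipliers goes back to
Samperi~\cite{Samperi}. The identity behind~\eqref{eq:intro} is the usual
verification identity, which \cite[Proposition~2.7]{CCLR} applies to
optimizers. Keeping a quadratic remainder in Fenchel's inequality is familiar
from regularity via duality~\cite{San}. The distance $\AW$ comes
from~\cite{BBBE}. Our coupling is the gluing construction of Yamada and
Watanabe~\cite{YW}; for synchronous and bicausal couplings of diffusions
see~\cite{BT,BKR,CL}. The treatment of Sobolev coefficients by maximal
functions and Krylov's estimate is as in Zhang~\cite{Zhang}.

\medskip

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:duality}
treats duality, and Section~\ref{sec:stability} uniqueness and stability.
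Appendix~\ref{app} contains three estimates used in
Section~\ref{sec:stability}.

\section{The calibration problem}\label{sec:problem}

\subsection{Notation and It\^o processes}

Fix $d\ge1$, times $0=\tau_0<\dots<\tau_P=T$, and an arbitrary probability
measure $\mu_0$ on $\R^d$. Put $\Lambda=[0,T]\times\R^d$,
$Q_p=[\tau_{p-1},\tau_p]\times\R^d$ and
$Q_p^\circ=(\tau_{p-1},\tau_p)\times\R^d$. Let $\mathcal S^d$ be the space of
symmetric matrices. For $\xi=(\alpha,\beta)$ and $z=(a,b)$ in
$\R^d\times\mathcal S^d$, set $\xi\cdot z=\alpha\cdot a+\Tr(\beta b)$. We write
\[
 \sD u=\bigl(\nabla_xu,\tfrac12\nabla_x^2u\bigr),
\]
so that $\xi\cdot\sD$ is the generator with drift $\alpha$ and covariance
$\beta$. Euclidean and Frobenius norms are denoted by $|\cdot|$, integrals by
$\mu(f)$, and convex conjugates by a star. The constant $C$ may change from
line to line.

An \emph{It\^o process with characteristics $\xi=(\alpha,\beta)$} is a
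continuous adapted process $X$, on some filtered probability space, such that
$X_0\sim\mu_0$ and
\[
 X=X_0+A^X+M^X,\qquad A^X=\int_0^\cdot\alpha_t\,dt,\qquad
 \langle M^X\rangle=\int_0^\cdot\beta_t\,dt,
\]
where $M^X$ is a martingale and $\xi$ is progressive with
$\E\int_0^T|\xi_t|\,dt<\infty$. Let $\Omega=C([0,T];\R^d)$, with canonical
process $X$ and natural filtration $(\cF_t)$. We denote by $\cP$ the set of
laws $\bP$ on $\Omega$ under which $X$ is an It\^o process for the usual
augmentation of $(\cF_t)$, and by $\xi^\bP$ its characteristics.

\subsection{Probabilistic and Eulerian formulations}

Fix payoffs $G_{p,m}\in C_b(\R^d)$, for $1\le p\le P$ and $1\le m\le M$, and a
Borel cost $F:\Lambda\times(\R^d\times\mathcal S^d)\to[0,\infty]$. For
$\bP\in\cP$ and $\pi\in\R^{MP}$ define
\begin{gather*}
 J(\bP)=\E^\bP\int_0^TF(t,X_t,\xi_t^\bP)\,dt,\qquad
 \Pi(\bP)=\bigl(\E^\bP[G_{p,m}(X_{\tau_p})]\bigr)_{p,m},\\
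 \cV(\pi)=\inf\{J(\bP):\bP\in\cP,\ \Pi(\bP)=\pi\},\qquad
 \fP=\{\pi:\cV(\pi)<\infty\}.
\end{gather*}

The Eulerian value $\cV_E(\pi)$ is the infimum of
$\int_0^T\!\int F(t,x,\xi(t,x))\,\rho_t(dx)\,dt$ over the following pairs
$(\rho,\xi)$. The curve $(\rho_t)$ of probability measures is narrowly
continuous, with $\rho_0=\mu_0$ and $\rho_{\tau_p}(G_{p,m})=\pi_{p,m}$. The
field $\xi$ is Borel and integrable for $dt\,\rho_t(dx)$. Together they solve
the Fokker--Planck equation, which for narrowly continuous curves reads
\begin{equation}\label{eq:FP}
 \rho_t(\varphi(t,\cdot))-\rho_s(\varphi(s,\cdot))
 =\int_s^t\!\!\int(\partial_r\varphi+\xi\cdot\sD\varphi)\,d\rho_r\,dr,
 \qquad s<t,\quad\varphi\in C_c^{1,2}([s,t]\times\R^d).
\end{equation}
A spatial cutoff and dominated convergence extend~\eqref{eq:FP} to
$\varphi\in C_b^{1,2}([s,t]\times\R^d)$.

\section{Duality and the duality gap}\label{sec:duality}

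We first state strong duality, then derive the gap identity on which
Section~\ref{sec:stability} rests. The proof of strong duality closes the
section.

\subsection{The regular dual problem and strong duality}

Let $H(t,x,z)=\sup_\xi\{\xi\cdot z-F(t,x,\xi)\}$. The following hypotheses,
which are those of~\cite[Theorem~2.1]{CCLR}, hold throughout the paper.

\begin{assumption}\label{ass:D}
Each $F(t,x,\cdot)$ is proper, convex and lower semicontinuous, and is
infinite outside a fixed set
$\Xi=\{(\alpha,\beta):|\alpha|\le C_0,\ |\beta|\le C_0,\ \beta\succeq0\}$.
The Hamiltonian $H$ is jointly continuous, and $H(\cdot,\cdot,0)$ is bounded.
\end{assumption}

It follows that $F(t,x,\xi)=\sup_z\{\xi\cdot z-H(t,x,z)\}$, where $z$ may be
restricted to a countable dense set. Hence $F$ is jointly lower
semicontinuous, and the conditional Jensen inequality applies to it.

For $\lambda\in\R^{MP}$ put $g_p^\lambda=\sum_m\lambda_{p,m}G_{p,m}$. A
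\emph{potential} for $\lambda$ is a family $u_p\in C_b^{1,2}(Q_p)$,
$1\le p\le P$, such that, with $u_{P+1}=0$,
\begin{equation}\label{eq:potential}
 \partial_tu_p+H(\cdot,\sD u_p)\le0\ \text{ on }Q_p,\qquad
 u_p(\tau_p,\cdot)\ge u_{p+1}(\tau_p,\cdot)+g_p^\lambda .
\end{equation}
Let $U(\lambda)$ be the infimum of $\mu_0(u_1(0,\cdot))$ over these
potentials. The regular dual value is
\[
 \Dreg(\pi)=\sup_{\lambda,u}\{\lambda\cdot\pi-\mu_0(u_1(0,\cdot))\}=U^*(\pi).
\]

\begin{prop}[Weak duality]\label{prop:weak}
Every $\bP\in\cP$ induces an Eulerian pair with prices $\Pi(\bP)$ and cost at
most $J(\bP)$. Moreover $\Dreg\le\cV_E\le\cV$.
\end{prop}

\begin{proof}
Let $\rho_t$ be the law of $X_t$, and let $\xi(t,X_t)$ be the conditional
expectation of $\xi^\bP$ given $(t,X_t)$ under $T^{-1}dt\otimes\bP$. It\^o's
formula gives~\eqref{eq:FP} and Jensen's inequality bounds the cost. Thus
$\cV_E\le\cV$.

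A potential satisfies $\partial_tu_p+\xi\cdot\sD u_p\le F(\cdot,\xi)$ for all
$\xi$. Given an Eulerian pair with prices $\pi$, take $\varphi=u_p$
in~\eqref{eq:FP} and sum over $p$. By the second condition
in~\eqref{eq:potential}, the cost is at least
$\lambda\cdot\pi-\mu_0(u_1(0,\cdot))$.
\end{proof}

\begin{theorem}[Strong duality and primal attainment]\label{thm:duality}
Under Assumption~\ref{ass:D}, for every $\pi\in\R^{MP}$,
\[
 \cV(\pi)=\cV_E(\pi)=\Dreg(\pi)\quad\text{in }[0,\infty],
\]
and both primal infima are attained when this value is finite. The function
$\cV$ is convex and lower semicontinuous. For every $\lambda$ there is
$\bP\in\cP$ with
\begin{equation}\label{eq:key}
 U(\lambda)\le\lambda\cdot\Pi(\bP)-J(\bP).
\end{equation}
\end{theorem}

\subsection{The HJB dual problem and the gap identity}

The next assumption is the PDE hypothesis of~\cite[Proposition~2.3]{CCLR}.

\begin{assumption}\label{ass:H}
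The payoffs are uniformly continuous. On each $Q_p^\circ$, the equation
$\partial_tv+H(\cdot,\sD v)=0$ has the following properties in the class
$C_b(Q_p)\cap C^{1,2}(Q_p^\circ)$.
\begin{enumerate}[label=(\roman*)]
\item Every bounded uniformly continuous terminal datum admits a solution $v$.
The trace $v(\tau_{p-1},\cdot)$ is uniformly continuous, and $\partial_tv$ and
$\sD v$ are bounded on $[s,t]\times\R^d$ whenever $\tau_{p-1}<s<t<\tau_p$.
\item A subsolution lies below a supersolution on $Q_p$ if it does so at time
$\tau_p$.
\end{enumerate}
\end{assumption}

Backward induction then defines, with $\phi^\lambda_{P+1}=0$, the unique
solutions of
\[
 \partial_t\phi_p^\lambda+H(\cdot,\sD\phi_p^\lambda)=0\ \text{ on }Q_p^\circ,
 \qquad
 \phi_p^\lambda(\tau_p,\cdot)=\phi_{p+1}^\lambda(\tau_p,\cdot)+g_p^\lambda .
\]
Set $z^\lambda=\sD\phi_p^\lambda$ on $Q_p^\circ$ and
$\Phi_0(\lambda)=\mu_0(\phi_1^\lambda(0,\cdot))$. Define the Fenchel defect and
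the \emph{gap} by
\[
 R^\lambda(\cdot,\xi)=F(\cdot,\xi)+H(\cdot,z^\lambda)-\xi\cdot z^\lambda\ge0,
 \qquad
 \Delta_\lambda(\bP)=J(\bP)-\lambda\cdot\Pi(\bP)+\Phi_0(\lambda).
\]

\begin{prop}[Gap identity and dual attainment]\label{prop:gap}
Under Assumptions~\ref{ass:D} and~\ref{ass:H}, every $\bP\in\cP$ of finite
cost satisfies
\begin{equation}\label{eq:gap}
 \Delta_\lambda(\bP)=\E^\bP\int_0^TR^\lambda(t,X_t,\xi_t^\bP)\,dt .
\end{equation}
For every $\lambda$, some law has zero gap. Moreover $\Phi_0=\cV^*$ and
$\cV=\Phi_0^*$. The maximizers of
$\lambda\mapsto\lambda\cdot\pi-\Phi_0(\lambda)$ form the set
$\partial\cV(\pi)$, which is nonempty when $\pi$ lies in the relative interior
$\ri\fP$.
\end{prop}

\begin{proof}
For $\tau_{p-1}<s<t<\tau_p$, It\^o's formula gives
\[
 \E^\bP[\phi_p^\lambda(t,X_t)-\phi_p^\lambda(s,X_s)]
 =\E^\bP\int_s^t(F-R^\lambda)(r,X_r,\xi_r^\bP)\,dr .
\]
Let $s\downarrow\tau_{p-1}$ and $t\uparrow\tau_p$, using bounded convergence on
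the left and monotone convergence for $F$ and for $R^\lambda$. The left sides
sum to $\lambda\cdot\Pi(\bP)-\Phi_0(\lambda)$, which proves~\eqref{eq:gap}. In
particular $\Delta_\lambda\ge0$.

Comparison and backward induction give $\phi_p^\lambda\le u_p$ for every
potential, so $\Phi_0\le U$. The law in~\eqref{eq:key} therefore has zero gap.
Hence
$\Phi_0(\lambda)=\max_\bP\{\lambda\cdot\Pi(\bP)-J(\bP)\}=\cV^*(\lambda)$. The
remaining claims hold for any proper closed convex function and its conjugate
\cite[Theorems~12.2, 23.4 and~23.5]{Roc}.
\end{proof}

\subsection{Proof of strong duality}

Only Assumption~\ref{ass:D} is in force here. For $s\in\R\times\R^d$ and
$\xi\in\Xi$, put
\[
 F_n(s,\xi)=n\wedge\inf_{(s',\xi')\in\Lambda\times\Xi}
 \bigl\{F(s',\xi')+n|s-s'|+n|\xi-\xi'|\bigr\}.
\]
These functions are nonnegative, bounded and Lipschitz. By lower
semicontinuity they increase to $F$ on $\Lambda\times\Xi$.

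\begin{lemma}[Compactness]\label{lem:compact}
Let $X^n$ be It\^o processes with $\Xi$-valued characteristics $\xi^n$. Along a
subsequence, their laws converge narrowly to some $\bP\in\cP$, and
\[
 J(\bP)\le\liminf_n\E\int_0^TF_n(t,X_t^n,\xi_t^n)\,dt .
\]
\end{lemma}

\begin{proof}
The laws are tight, since $X_0^n\sim\mu_0$ and
$\E|X_t^n-X_s^n|^4\le C|t-s|^2$. As $\Xi$ is compact, the measures $m_n$ on
$[0,T]\times\Omega\times\Xi$ given by
$m_n(\psi)=\E\int_0^T\psi(t,X^n,\xi_t^n)\,dt$ are tight too. Along a
subsequence the laws converge to some $\bP$, and $m_n$ converges to a measure
$m$ whose $(t,\omega)$-marginal is $dt\otimes\bP$. Let $\xi$ be the conditional
expectation under $m/T$ of the third coordinate $\zeta$, given the predictable
$\sigma$-field on $[0,T]\times\Omega$. It takes values in $\Xi$.

Take $s<t$, $\varphi\in C_c^\infty(\R^d)$ and an $\cF_s$-measurable
$Z\in C_b(\Omega)$. Apply It\^o's formula to $\varphi(X^n)$ and let
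$n\to\infty$. This gives
\[
 \E^\bP\bigl[Z(\varphi(X_t)-\varphi(X_s))\bigr]
 =\int\mathbf 1_{(s,t]}(r)\,Z(\omega)\,\zeta\cdot\sD\varphi(\omega_r)\,dm
 =\E^\bP\Bigl[Z\int_s^t\xi_r\cdot\sD\varphi(X_r)\,dr\Bigr].
\]
The first equality holds because the integrand is bounded and $m$-a.e.\
continuous. The second holds because the coefficient of $\zeta$ is
predictable. So $\bP$ solves the martingale problem with the bounded
coefficients $\xi$, that is, $\bP\in\cP$ and $\xi^\bP=\xi$
\cite[Section~4.2]{SV}. Finally, evaluating costs at $(t,\omega_t,\zeta)$,
Jensen's inequality and monotonicity give
\[
 J(\bP)\le m(F)=\sup_km(F_k)=\sup_k\lim_nm_n(F_k)\le\liminf_nm_n(F_n).\qedhere
\]
\end{proof}

\begin{lemma}[Construction of potentials]\label{lem:smooth}
Let $f:\R\times\R^d\times\Xi\to\R$ and $h_1,\dots,h_P:\R^d\to\R$ be bounded and
Lipschitz, with $f\le F$ on $\Lambda\times\Xi$ and $h_p\ge g_p^\lambda$. Then
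\begin{equation}\label{eq:smooth}
 U(\lambda)\le\sup\E\Bigl[\sum_ph_p(X_{\tau_p})-\int_0^Tf(t,X_t,\xi_t)\,dt\Bigr],
\end{equation}
where the supremum is over It\^o processes with $\Xi$-valued characteristics.
\end{lemma}

\begin{proof}
Call a $\Xi$-valued progressive process $\xi$ on Wiener space a control, and
set $S_r^\xi=\int_0^r\alpha_s\,ds+\int_0^r\beta_s^{1/2}\,dW_s$. For
$-1\le t\le\tau_p$ define
\[
 v_p(t,x)=\sup_\xi\E\Bigl[\sum_{q\ge p}h_q(x+S^\xi_{\tau_q-t})
 -\int_0^{T-t}f(t+r,x+S_r^\xi,\xi_r)\,dr\Bigr].
\]
By definition $v_p(\tau_p,\cdot)=v_{p+1}(\tau_p,\cdot)+h_p$, with $v_{P+1}=0$.
The expectation is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$,
uniformly in the control. So $v_p$ is bounded and uniformly continuous. Also,
given $p$, $t$ and $\varepsilon>0$, we can partition $\R^d$ into countably many
cubes, on each of which a single control is $\varepsilon$-optimal.

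We use this partition twice. First, draw $X_0\sim\mu_0$ independently of $W$
and follow the control of the cube containing $X_0$. This shows that
$\mu_0(v_1(0,\cdot))$ is at most the right side of~\eqref{eq:smooth}. Second,
follow a constant control $\zeta\in\Xi$ up to time $\delta\le\tau_p-t$. Then
switch to the control of the cube containing $x+S_\delta^\zeta$, chosen for
time $t+\delta$ and driven by $W_{\delta+\cdot}-W_\delta$. Letting
$\varepsilon\to0$ gives
\begin{equation}\label{eq:dpp}
 v_p(t,x)\ge\E\Bigl[v_p(t+\delta,x+S_\delta^\zeta)
 -\int_0^\delta f(t+r,x+S_r^\zeta,\zeta)\,dr\Bigr].
\end{equation}

Fix $\varepsilon>0$ again. Let $\chi$ be a smooth probability density with
compact support in $(0,1)\times\R^d$, and let $*$ denote convolution in
$(t,x)$. Then $w_p=v_p*\chi$ belongs to $C_b^{1,2}(Q_p)$. If the support of
$\chi$ is close enough to the origin, then $|w_p-v_p|\le\varepsilon$ and
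$|f*\chi-f|\le\varepsilon$. Since $S^\zeta$ does not depend on $(t,x)$,
inequality~\eqref{eq:dpp} also holds for the pair $(w_p,f*\chi)$. Apply It\^o's
formula, divide by $\delta$ and let $\delta\to0$. We obtain, for $t<\tau_p$ and
then on all of $Q_p$ by continuity,
\[
 \partial_tw_p+\zeta\cdot\sD w_p\le(f*\chi)(\cdot,\zeta)
 \le F(\cdot,\zeta)+\varepsilon\qquad\text{for every }\zeta\in\Xi .
\]
Thus $\partial_tw_p+H(\cdot,\sD w_p)\le\varepsilon$, and
\[
 u_p=w_p+\varepsilon(T-t)+2\varepsilon(P+1-p)
\]
satisfies~\eqref{eq:potential}. Hence
$U(\lambda)\le\mu_0(v_1(0,\cdot))+\varepsilon(1+T+2P)$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Laws of finite cost have $\Xi$-valued characteristics. If $\Pi(\bP_n)\to\pi$
and $J(\bP_n)\to c<\infty$, Lemma~\ref{lem:compact} and $F_n\le F$ give
$\bP\in\cP$ with $\Pi(\bP)=\pi$ and $J(\bP)\le c$. So $\cV$ is lower
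semicontinuous, and attained when finite. Tossing a biased coin at time $0$ to
choose between two laws of finite cost gives an It\^o process whose prices and
cost are the corresponding averages. Lemma~\ref{lem:compact}, applied to the
constant sequence, then shows that $\cV$ is convex.

Fix $\lambda$. The bounded Lipschitz functions
$h_{p,n}(x)=\sup_y\{g_p^\lambda(y)-n|x-y|\}$ decrease to $g_p^\lambda$.
Lemma~\ref{lem:smooth}, applied to $F_n$ and $h_{p,n}$, provides It\^o
processes $X^n$ such that, for all $k\le n$,
\[
 U(\lambda)\le\frac1n+\E\sum_ph_{p,k}(X^n_{\tau_p})
 -\E\int_0^TF_n(t,X_t^n,\xi_t^n)\,dt .
\]
Let $n\to\infty$ along the subsequence of Lemma~\ref{lem:compact}, and then let
$k\to\infty$. This proves~\eqref{eq:key}, so $U\le\cV^*$ and
\[
 \Dreg=U^*\ge\cV^{**}=\cV .
\]
Proposition~\ref{prop:weak} gives the equality of the three values, and turns
an optimal law into an optimal Eulerian pair.
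\end{proof}

\section{Uniqueness and stability}\label{sec:stability}

\subsection{Quadratic growth and the synchronous coupling}\label{sec:coupling}

Throughout this section we impose Assumptions~\ref{ass:D} and~\ref{ass:H},
together with the regularity hypothesis of~\cite[Section~3]{CCLR}. Lipschitz
and H\"older conditions in $(t,x)$ refer to the metric $|t-s|^{1/2}+|x-y|$.

\begin{assumption}\label{ass:R}
On each $Q_p$, the Hamiltonian satisfies Assumption~1 of~\cite{CCLRpde}. That
is, it belongs to Krylov's class of boundedly nonhomogeneous uniformly elliptic
operators \cite[Definition~2.2]{CCLRpde}, $H(\cdot,\cdot,0)$ is bounded,
$\nabla_zH(\cdot,\cdot,0)$ is Lipschitz, and $\Hess H=\nabla_z^2H$ is bounded
and Lipschitz in $(t,x,z)$.
\end{assumption}

Membership in Krylov's class is used only through three consequences. First,
$\nabla_bH\succeq\kappa I$ for some $\kappa>0$. Second, $H(t,\cdot,0)$ is
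Lipschitz, uniformly in $t$. Third, Krylov's theory~\cite{Kry83} applies: the
two properties in Assumption~\ref{ass:H} hold on every subinterval, along with
the estimate (E1) of Appendix~\ref{app}; see
\cite[Propositions~3.1 and~3.3]{CCLRpde} for this formulation.

Let $L>0$ bound the operator norm of $\Hess H$. Define the $\Xi$-valued
\emph{feedback}
\[
 \xi^\lambda(t,x)=\nabla_zH(t,x,z^\lambda(t,x)),\qquad(t,x)\in Q_p^\circ .
\]
Omit $(t,x)$ for a moment. By Taylor's formula, for every $w$,
\[
 F(\xi)\ge\xi\cdot(z^\lambda+w)-H(z^\lambda+w)
 \ge\xi\cdot z^\lambda-H(z^\lambda)+(\xi-\xi^\lambda)\cdot w-\tfrac L2|w|^2 .
\]
The choice $w=(\xi-\xi^\lambda)/L$ gives
$R^\lambda(\xi)\ge|\xi-\xi^\lambda|^2/(2L)$. By~\eqref{eq:gap},
\begin{equation}\label{eq:growth}
 \E^\bP\int_0^T|\xi_t^\bP-\xi^\lambda(t,X_t)|^2\,dt\le2L\,\Delta_\lambda(\bP).
\end{equation}
Similarly, testing with $z=(0,-n\,ee^\top)$ for a unit vector $e$ gives
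$F(\xi)\ge n(\kappa-e^\top\beta e)-H(0)$ for all $n$. Hence every law of finite
cost satisfies $\beta^\bP\succeq\kappa I$ almost everywhere.

A coupling $(X,Y)$ of two laws on $\Omega$ is \emph{bicausal} if, for every $t$
and every bounded $\cF_t^Y$-measurable $Z$, the variable $\E[Z\mid\cF_T^X]$ has
an $\cF_t^X$-measurable version, and likewise with $X$ and $Y$ exchanged. In
other words, the whole of each path is conditionally independent of the other's
past, given its own past. Martingales of either filtration then remain
martingales in the joint filtration. For laws of finite cost, set
\[
 \AW(\bP,\bQ)^2=\inf_{\text{bicausal}}
 \E\bigl[|X_0-Y_0|^2+\Tr\langle M^X-M^Y\rangle_T
 +\operatorname{Var}_{[0,T]}(A^X-A^Y)^2\bigr],
\]
where $\operatorname{Var}$ is total variation. For $\mu_0=\delta_{x_0}$ the
first term vanishes, and this is the distance in~\cite[Theorem~3.2]{CCLR}. By
Doob's inequality the expectation controls $\E\sup_t|X_t-Y_t|^2$, so $\AW$
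separates laws.

\begin{lemma}[Synchronous coupling]\label{lem:coupling}
Any $\bP,\bQ\in\cP$ of finite cost admit a bicausal coupling such that
$X_0=Y_0$ and
\[
 dM^X=\beta^\bP(X)^{1/2}\,dW,\qquad dM^Y=\beta^\bQ(Y)^{1/2}\,dW,
\]
for one Brownian motion $W$ of the joint filtration.
\end{lemma}

\begin{proof}
Under $\bP$, L\'evy's theorem shows that $W=\int(\beta^\bP)^{-1/2}\,dM^X$ is a
Brownian motion in the filtration of $X$. So the law of $(X_0,W)$ is the
product of $\mu_0$ and Wiener measure. The same is true under $\bQ$. Sample
$(X_0,W)$ first, and then sample $X$ and $Y$ independently from their
conditional laws given $(X_0,W)$. For bounded $\cF_t^Y$-measurable $Z$,
\[
 \E[Z\mid\cF_T^X]=\E[Z\mid X_0,W]=\E[Z\mid X_0,(W_s)_{s\le t}].
\]
The first equality uses conditional independence and the fact that $(X_0,W)$
is a function of $X$. The second uses that the increments of $W$ after $t$ are
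independent of $(Z,X_0,(W_s)_{s\le t})$. The last expression is
$\cF_t^X$-measurable up to null sets. By symmetry the coupling is bicausal. In
particular $W$ remains a martingale, hence a Brownian motion, in the joint
filtration.
\end{proof}

\subsection{Uniqueness and stability of optimal laws}

We need one regularity property of the feedback. Let
\[
 \ell^\lambda(t,y)=\sup_{x\ne y}
 \frac{|\xi^\lambda(t,x)-\xi^\lambda(t,y)|}{|x-y|}.
\]
Under every law of finite cost,
\begin{equation}\label{eq:ell}
 \int_{\tau_{p-1}}^t\ell^\lambda(s,X_s)^2\,ds<\infty\quad\text{almost surely,}
 \qquad\tau_{p-1}<t<\tau_p .
\end{equation}
This is weaker than the Lipschitz bound on the feedback used in~\cite{CCLR}. We
derive it from classical estimates in Lemma~\ref{lem:ell}.

\begin{prop}[Laws with small gap]\label{prop:small}
For every $\lambda$ there is exactly one law $\bP^\lambda\in\cP$ with
$\Delta_\lambda(\bP^\lambda)=0$. Its characteristics are $\xi^\lambda(t,X_t)$.
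If $\Delta_\lambda(\bP_n)\to0$, then $\AW(\bP_n,\bP^\lambda)\to0$.
\end{prop}

\begin{proof}
Let $\bP^\lambda$ be a law with zero gap, given by Proposition~\ref{prop:gap}.
Its characteristics are identified by~\eqref{eq:growth}. It suffices to prove
the convergence, since a constant sequence then gives uniqueness.

Couple $X\sim\bP_n$ and $Y\sim\bP^\lambda$ by Lemma~\ref{lem:coupling}.
Suppressing $n$, write $D=X-Y$, $\ell_t=\ell^\lambda(t,Y_t)$ and
\[
 \delta_t=|\xi_t^{\bP_n}(X)-\xi^\lambda(t,Y_t)|,\qquad
 e_t=|\xi_t^{\bP_n}(X)-\xi^\lambda(t,X_t)|,\qquad
 I_n(t)=\E\int_0^t\delta_s^2\,ds .
\]
By the triangle inequality, the boundedness of $\Xi$, and~\eqref{eq:growth},
\begin{equation}\label{eq:split}
 \delta_t\le e_t+\min\{C,\ell_t|D_t|\},\qquad
 \E\int_0^Te_t^2\,dt\longrightarrow0 .
\end{equation}
The matrix square root is Lipschitz on $\{\beta\succeq\kappa I\}$. Hence
$\E|D_t|^2\le CI_n(t)$ and $\AW(\bP_n,\bP^\lambda)^2\le CI_n(T)$. We show by
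induction on $p$ that $I_n(\tau_p)\to0$, the case $p=0$ being trivial.

The drift of $|D_t|^2$ is at most
$|D_t|^2+C\delta_t^2\le C_1(1+\ell_t^2)|D_t|^2+C_1e_t^2$. For
$\tau_{p-1}<t<\tau_p$, set $K_t=C_1\int_{\tau_{p-1}}^t(1+\ell_s^2)\,ds$, which
is finite by~\eqref{eq:ell}. It\^o's formula and the induction hypothesis give
\[
 \E\bigl[\exp(-K_t)|D_t|^2\bigr]
 \le CI_n(\tau_{p-1})+C_1\E\int_0^Te_s^2\,ds\longrightarrow0 .
\]
For almost every such $t$, the variable $\ell_t^2\exp(K_t)$ is almost surely
finite. It is a function of $Y$, so its law does not depend on $n$. Therefore
$\ell_t|D_t|\to0$ in probability. By~\eqref{eq:split} and bounded convergence,
$I_n(\tau_p)\to0$.
\end{proof}

\begin{theorem}[Uniqueness and continuity of the optimal law]
\label{thm:stability}
Suppose that Assumptions~\ref{ass:D}--\ref{ass:R} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\pi\in\fP$ admit an optimal multiplier $\lambda$, as every
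$\pi\in\ri\fP$ does. Then $\bP^{\star,\pi}:=\bP^\lambda$ is the unique optimal
law at $\pi$. Every sequence in $\cP$ with $\Pi(\bP_n)\to\pi$ and
$J(\bP_n)\to\cV(\pi)$ converges to it in $\AW$.
\item The map $\pi\mapsto\bP^{\star,\pi}$ is $\AW$-continuous on $\ri\fP$, and
in particular on the interior of $\fP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Optimality of $\lambda$ means $\Phi_0(\lambda)=\lambda\cdot\pi-\cV(\pi)$, so
\[
 \Delta_\lambda(\bP)=J(\bP)-\cV(\pi)-\lambda\cdot(\Pi(\bP)-\pi).
\]
An optimal law exists by Theorem~\ref{thm:duality}, and every optimal law has
zero gap. The gaps of the sequence in (i) tend to zero. So (i) follows from
Proposition~\ref{prop:small}. The convex function $\cV$ is continuous on
$\ri\fP$ \cite[Theorem~10.1]{Roc}. If $\pi_n\to\pi$ in $\ri\fP$, part (i)
therefore applies to $\bP_n=\bP^{\star,\pi_n}$.
\end{proof}

\begin{remark}
The Eulerian minimizer is unique as well. By the superposition principle
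\cite[Theorem~2.5]{Trevisan}, a minimizer $(\rho,\xi)$ is the marginal flow of
a law with characteristics $\xi(t,X_t)$. That law is optimal, so it is
$\bP^\lambda$. This determines $\rho$, and $\xi=\xi^\lambda$ holds
$dt\,\rho_t(dx)$-a.e. We use the principle nowhere else.
\end{remark}

\subsection{Uniqueness and stability of multipliers}

Both principal theorems of~\cite{CCLR} are now proved. We finish by showing
that~\eqref{eq:growth} also gives the results on multipliers
\cite[Theorem~3.1, Corollary~3.5 and Proposition~3.6]{CCLR}. We use twice that
a finite convex function on an open convex set, with a unique subgradient at
each point, is $C^1$ \cite[Theorems~25.1 and~25.5]{Roc}.

\begin{corol}\label{cor:C1}
The function $\Phi_0$ is $C^1$, with $\nabla\Phi_0(\lambda)=\Pi(\bP^\lambda)$.
For each $(t,x)\in Q_p^\circ$, the function
$\lambda\mapsto\phi_p^\lambda(t,x)$ is $C^1$.
\end{corol}

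\begin{proof}
If $\pi\in\partial\Phi_0(\lambda)$, then $\lambda\in\partial\cV(\pi)$, and
Theorem~\ref{thm:stability} gives $\pi=\Pi(\bP^\lambda)$. So the subgradient is
unique. For the second claim, apply the first to the problem started at time
$t$ from $\delta_x$.
\end{proof}

Write $\partial_\eta\phi_p^\lambda$ for the derivative with respect to
$\lambda$ in the direction $\eta$. It belongs to $C^{1,2}(Q_p^\circ)$ by
Lemma~\ref{lem:quotient}. The non-degeneracy condition of~\cite{CCLR} asks for
the following inequality on a cylinder; we need it at one point.

\begin{assumption}\label{ass:N}
For every $\lambda$ and every unit vector $\eta$, there are $p$ and a point of
$Q_p^\circ$ at which
$\Hess H(\cdot,z^\lambda)[\sD\partial_\eta\phi_p^\lambda,
\sD\partial_\eta\phi_p^\lambda]>0$.
\end{assumption}

\begin{theorem}[Stability of the optimal multiplier]\label{thm:multipliers}
Under Assumptions~\ref{ass:D}--\ref{ass:N}, $\Phi_0$ is strongly convex on
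compact convex sets and $\fP$ has nonempty interior. On this interior the
optimal multiplier is unique, equals $\nabla\cV(\pi)$, and is locally Lipschitz
in $\pi$.
\end{theorem}

\begin{proof}
We claim that each $\bar\lambda$ has a neighbourhood on which, for some $c>0$,
\begin{equation}\label{eq:monotone}
 (\nabla\Phi_0(\lambda')-\nabla\Phi_0(\lambda))\cdot(\lambda'-\lambda)
 \ge c|\lambda'-\lambda|^2 .
\end{equation}
By Corollary~\ref{cor:C1}, the left side equals
$\Delta_{\lambda'}(\bP^\lambda)+\Delta_\lambda(\bP^{\lambda'})$. If the claim
fails, there are $\lambda_n,\lambda_n'\to\bar\lambda$ with
$r_n=|\lambda_n'-\lambda_n|>0$, $(\lambda_n'-\lambda_n)/r_n\to\eta$ and
$\Delta_{\lambda_n'}(\bP^{\lambda_n})=o(r_n^2)$. Put
$\psi_n=(\xi^{\lambda_n'}-\xi^{\lambda_n})/r_n$. By~\eqref{eq:growth},
\[
 \E^{\bP^{\lambda_n}}\int_0^T|\psi_n(t,X_t)|^2\,dt\longrightarrow0 .
\]
By Lemma~\ref{lem:quotient}, $\psi_n$ converges locally uniformly on each
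$Q_p^\circ$ to the continuous field
$\Hess H(\cdot,z^{\bar\lambda})\,\sD\partial_\eta\phi_p^{\bar\lambda}$. This
field is nonzero somewhere, by Assumption~\ref{ass:N}. So for large $n$,
$|\psi_n|$ is bounded away from zero on a fixed cylinder $I\times B$, and
$\int_I\bP^{\lambda_n}(X_t\in B)\,dt\to0$. This contradicts
Lemma~\ref{lem:barrier} and Fatou's lemma. Thus~\eqref{eq:monotone} holds.
Covering a compact convex set by finitely many such neighbourhoods and
subdividing segments gives strong convexity on that set.

The set $\partial\cV(\pi)=\{\lambda:\nabla\Phi_0(\lambda)=\pi\}$ therefore has
at most one point, and exactly one when $\pi\in\ri\fP$. Note that $\ri\fP$ is
nonempty, because $\Pi(\bP^0)\in\fP$. If $\fP$ lay in a hyperplane,
$\partial\cV(\pi)$ would be invariant under translation along the normal. Hence
$\fP$ has nonempty interior, and $\cV$ is $C^1$ there. By continuity of
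$\nabla\cV$, inequality~\eqref{eq:monotone} applies to the multipliers of any
$\pi,\pi'$ close to a given interior point. It yields
$c|\nabla\cV(\pi')-\nabla\cV(\pi)|\le|\pi'-\pi|$.
\end{proof}

\appendix
\section{Estimates for the feedback coefficients and their diffusions}
\label{app}

Assumptions~\ref{ass:D}--\ref{ass:R} are in force. Of the three lemmas below,
only the first is needed for Theorem~\ref{thm:stability}. Fix $p$, put
$Q^\varepsilon=[\tau_{p-1},\tau_p-\varepsilon]\times\R^d$, and let $B_R$ be the
ball of radius $R$ about the origin. We use three classical results.

\begin{enumerate}[label=(E\arabic*)]
\item \emph{Evans--Krylov estimate} \cite[Theorems~5.5 and~5.6]{Kry83}. Given
$R,\varepsilon>0$, there is $\gamma\in(0,1)$ such that the solutions in
Assumption~\ref{ass:H} with terminal data bounded by $R$ form a bounded subset
of the parabolic H\"older space $C^{2+\gamma}(Q^\varepsilon)$.
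\item \emph{Linear interior estimates} \cite[Chapters~IV and~VII]{Lie}. Let
$w\in C^{2+\gamma}(Q^\varepsilon)$ solve $\partial_tw+\bar\xi\cdot\sD w=f$,
where $\|\bar\xi\|_{C^\gamma(Q^\varepsilon)}\le N$ and
$\bar\beta\succeq\kappa I$. For compact $K\subset Q^{2\varepsilon}$ and
$1<q<\infty$,
\[
 \|\sD w\|_{L^q(K)}\le C(\|w\|_\infty+\|f\|_\infty),
 \qquad\text{and}\qquad
 \|w\|_{C^{2+\gamma}(K)}\le C\|w\|_\infty\ \text{ if }f=0 .
\]
The constants depend on the equation only through $N$, $\gamma$ and $\kappa$.
\item \emph{Krylov's estimate} \cite[Section~2.2]{Kry80}. Let $X$ be an It\^o
process with bounded characteristics and $\beta\succeq\kappa I$, and let
$\vartheta$ be its exit time from $B_R$. There is $C$ such that
$\E\int_0^{T\wedge\vartheta}|f(t,X_t)|\,dt\le C\|f\|_{L^{d+1}([0,T]\times B_R)}$
for all Borel $f$.
\end{enumerate}

By Assumption~\ref{ass:R}, $H$ is Lipschitz in $x$ and $\nabla_zH$ is Lipschitz
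in $(t,x,z)$, uniformly for bounded $z$. So for fields $z,z'$ in a bounded
subset of $C^\gamma(Q^\varepsilon)$,
\begin{equation}\label{eq:linear}
 H(\cdot,z')-H(\cdot,z)=\bar\xi\cdot(z'-z),\qquad
 \bar\xi=\int_0^1\nabla_zH(\cdot,z+\theta(z'-z))\,d\theta,
\end{equation}
and $\bar\xi$ satisfies the hypotheses of (E2) with uniform constants.

\begin{lemma}\label{lem:ell}
Property~\eqref{eq:ell} holds for every $\lambda$ and every law of finite cost.
\end{lemma}

\begin{proof}
Let $w(t,x)=\phi_p^\lambda(t,x+y)-\phi_p^\lambda(t,x)$. By (E1)
and~\eqref{eq:linear}, $w$ solves an equation as in (E2), with
\[
 f(t,x)=H(t,x,z^\lambda(t,x+y))-H(t,x+y,z^\lambda(t,x+y)),
\]
and $|w|+|f|\le C|y|$ on $Q^\varepsilon$. Hence
$\|\sD w\|_{L^q(K)}\le C|y|$. Since
$|\xi^\lambda(t,x+y)-\xi^\lambda(t,x)|\le C|y|+L|\sD w(t,x)|$, the weak gradient
$\nabla_x\xi^\lambda$ lies in $L^q$ on compact subsets of $Q^{2\varepsilon}$.
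Take $q=2d+2$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $|x-y|\le1$,
Morrey's inequality bounds
$(|\xi^\lambda(t,x)-\xi^\lambda(t,y)|/|x-y|)^{d+1}$ by a constant times the
average of $|\nabla_x\xi^\lambda(t,\cdot)|^{d+1}$ over the ball of radius
$2|x-y|$ about $y$. For $|x-y|>1$ the quotient is bounded. So, for almost every
$t$,
\[
 \ell^\lambda(t,\cdot)^{d+1}\le
 C+C\mathcal M\bigl(\mathbf 1_{B_{R+2}}|\nabla_x\xi^\lambda(t,\cdot)|^{d+1}\bigr)
 \quad\text{on }B_R .
\]
As $\mathcal M$ is bounded on $L^2(\R^d)$, we get
$(\ell^\lambda)^2\in L^{d+1}([\tau_{p-1},\tau_p-2\varepsilon]\times B_R)$. By
(E3), the integral in~\eqref{eq:ell} is almost surely finite on the event that
$X$ stays in $B_R$. Let $R\to\infty$.
\end{proof}

\begin{remark}
In \cite[Lemma~B.1]{CCLR}, the feedback is shown to be Lipschitz on
$Q^\varepsilon$ by means of a $C^{2+\gamma}$ bound on $\nabla_x\phi_p^\lambda$
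from \cite[Proposition~3.4]{CCLRpde}. Whenever that bound is available,
\eqref{eq:ell} is immediate and Lemma~\ref{lem:ell} can be skipped. We have
avoided the bound because it needs more smoothness of $H$ in $x$ than
Assumption~\ref{ass:R} provides. For example, in dimension one
$H=b+|\sin x|-1$ satisfies that assumption, being a maximum of two smooth affine
operators. But $\partial_x\phi_p^\lambda\in C^{1,2}$ would make $|\sin x|$
differentiable.
\end{remark}

\begin{lemma}\label{lem:quotient}
Let $\lambda_n,\lambda_n'\to\lambda$, with $r_n=|\lambda_n'-\lambda_n|>0$ and
$(\lambda_n'-\lambda_n)/r_n\to\eta$. Then
$\partial_\eta\phi_p^\lambda\in C^{1,2}(Q_p^\circ)$ and, locally uniformly on
$Q_p^\circ$,
\[
 (\xi^{\lambda_n'}-\xi^{\lambda_n})/r_n\longrightarrow
 \Hess H(\cdot,z^\lambda)\,\sD\partial_\eta\phi_p^\lambda .
\]
\end{lemma}

\begin{proof}
By comparison, $\lambda\mapsto\phi_p^\lambda$ is Lipschitz for the supremum
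norm. So (E1) applies uniformly in $n$, and the functions
$w_n=(\phi_p^{\lambda_n'}-\phi_p^{\lambda_n})/r_n$ are uniformly bounded. They
converge pointwise to $\partial_\eta\phi_p^\lambda$ by Corollary~\ref{cor:C1}.
By~\eqref{eq:linear} they solve equations as in (E2) with $f=0$, so they are
locally bounded in $C^{2+\gamma}$. The Arzel\`a--Ascoli theorem gives
convergence in $C^{1,2}$ on compact sets. The same bound for the pair
$(\lambda,\lambda_n)$ shows that $z^{\lambda_n}\to z^\lambda$ locally
uniformly. Now pass to the limit in
\[
 \frac{\xi^{\lambda_n'}-\xi^{\lambda_n}}{r_n}
 =\int_0^1\Hess H(\cdot,z^{\lambda_n}+\theta r_n\sD w_n)\,\sD w_n\,d\theta .
 \qedhere
\]
\end{proof}

The last lemma is a weak form of the support theorem, proved with the usual
barrier.

\begin{lemma}\label{lem:barrier}
For every $t\in(0,T]$ and every open ball $B$, the probabilities
$\bP(X_t\in B)$ are bounded away from zero over all laws of finite cost.
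\end{lemma}

\begin{proof}
Let $B$ have centre $y$ and radius $r$, and pick $x_0$ in the support of
$\mu_0$. Put $q(s,x)=\bigl(r^2-|x-x_0-\frac st(y-x_0)|^2\bigr)^+$. Then
$q^3\in C_c^{1,2}([0,t]\times\R^d)$. For $\xi\in\Xi$ with
$\beta\succeq\kappa I$,
\[
 (\partial_s+\xi\cdot\sD)q^3\ge12\kappa(r^2-q)q-Cq^2\ge-C'q^3,
\]
with constants independent of $\xi$. By It\^o's formula,
$r^6\,\bP(X_t\in B)\ge\E^\bP[q(t,X_t)^3]\ge e^{-C't}\mu_0(q(0,\cdot)^3)>0$.
\end{proof}

\end{document}
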